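\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[bookmarks=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{A Short Proof of the Finite Sample R\'enyi Bound\\ for Composite Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the achievability theorem of Vera-Sig\"uenza and Esposito for composite binary hypothesis testing. The theorem states that two convex, weakly compact classes of laws have a joint R\'enyi projection and that, under a support condition, its likelihood ratio test satisfies an explicit error bound at every sample size. Our proof evaluates the inequality between the arithmetic and geometric means at the likelihood ratio of a perturbed pair. One perturbation gives the existence of the projection, and another gives uniform control of both errors. The proof uses no derivative, no minimax or separation theorem, and no separate argument for points where one projected density vanishes. The same lemma removes the support condition from the bound on the optimal Type II error and gives the phase transition without further assumptions. On finite alphabets, we also derive the exact exponents on both sides of the transition without Sion's theorem or the method of types.
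\end{abstract}

\begin{IEEEkeywords}
Composite Hypothesis Testing, Finite Sample, R\'enyi Projection, Hellinger Integral, Error Exponent, Strong Converse
\end{IEEEkeywords}

%##################################################
\section{Introduction}

A binary hypothesis test uses a sample to decide between a null hypothesis and an alternative. In the asymmetric problem, one prescribes a level for the Type I error and makes the Type II error as small as that level allows. If each hypothesis is a single law, a likelihood ratio test is optimal~\cite{np}. If the level is $e^{-nr}$ at sample size $n$, the optimal Type II error tends to zero or to one according as $r$ lies below or above the Kullback--Leibler (KL) divergence of the alternative from the null~\cite{blahut,han}. Bruno, Vandenbroucque, and Esposito~\cite{bruno1,bruno2} give finite sample versions of these facts in terms of R\'enyi divergences.

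When the hypotheses are classes of laws, there is no longer a distinguished likelihood ratio. Vera-Sig\"uenza and Esposito~\cite{vse} use that of a pair minimising the R\'enyi divergence of order $\lambda\in(0,1)$ between the classes. Their central result~\cite[Thm.~2]{vse} says that such a pair exists and that its test performs, uniformly over both classes, as well as the Chernoff bound for the pair itself. The last step of the proof is Markov's inequality. The work lies in the existence of the pair and in two uniform moment bounds. For existence, they prove an $L^1$ continuity estimate and combine it with concavity and the weak closedness of norm closed convex sets. For the moment bounds, they show that certain zero sets are negligible, establish integrability of a directional derivative, and then compute that derivative.

Related moment bounds have a longer history. Birg\'e~\cite{birge84} obtains them at order $1/2$ for convex compact classes through a minimax theorem; see also~\cite[Prop.~6]{birge08}. Goldenshluger, Juditsky, and Nemirovski~\cite[Sec.~2.3.2]{gjn} describe the derivation from first order conditions, for positive densities and under regularity assumptions. Larsson, Ramdas, and Ruf~\cite[Sec.~6]{lrr} treat all orders in $(0,1)$ for a simple alternative and an arbitrary null, using the existence and first order condition of an optimal e-variable. Le Cam's method~\cite{lecam}, developed for general orders by Kleijn and van der Vaart~\cite[Sec.~6]{kv}, combines a minimax theorem with tensorisation over convex hulls. It bounds the optimal errors without identifying the projected test. On finite alphabets, Mosonyi, Szil\'agyi, and Weiner~\cite[Secs.~III~C and V~C]{msw} show that the exponents for compact convex classes equal the worst pairwise exponents.

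Our proof keeps the final Markov step and replaces what precedes it. It combines two known ideas. The first is to write the Hellinger integral as an infimum of linear functionals, as in Birg\'e's work. The second is to compare a maximiser with a nearby mixture by using the best response to the mixture. This device is classical for convex games~\cite{karlin}, and it expresses the principle that a maximum entropy law yields a robust Bayes act~\cite{topsoe,gd}. For the Hellinger integral, the best response is a likelihood ratio and every integrand is nonnegative. The device therefore works as it stands, even with infinite likelihood ratios, and none of the general theory is needed.

\subsection{Contributions}

Theorems~\ref{thm:converse}--\ref{thm:strong} are numbered as their counterparts in~\cite{vse}.

\begin{enumerate}
\item We prove the achievability theorem~\cite[Thm.~2]{vse} at full strength, including the existence of the projection and the explicit threshold test. The proof uses the weighted arithmetic--geometric mean (AM--GM) inequality, two passages to the limit under the integral, and Markov's inequality. It is contained in Appendices~\ref{app:lemma} and~\ref{app:main}. See Section~\ref{sec:ach}.

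\item We deduce the bound on the optimal Type II error with a smaller constant and no support condition. The phase transition then holds for all convex, weakly compact classes, without the order one limits assumed in~\cite[Thm.~3]{vse}. See Sections~\ref{sec:ach} and~\ref{sec:phase}.

\item We give short proofs of the two exact exponent theorems~\cite[Thms.~4 and 5]{vse}. Sion's theorem is replaced by a supporting line in the first and by the intermediate value theorem in the second. See Section~\ref{sec:exponents}.
\end{enumerate}

%##################################################
\section{Problem formulation and definitions}

\subsection{Problem formulation}

The null class $\cC_0$ and the alternative class $\cC_1$ are nonempty sets of probability laws on a measurable space $(\mathcal X,\mathcal F)$. We observe $X_1,\ldots,X_n$, drawn independently from one unknown member of one class. A test is a measurable map $\varphi:\mathcal X^n\to[0,1]$ giving the probability of rejecting the null. It is \emph{admissible} at level $\varepsilon\in(0,1)$ if $\E_{P^{\otimes n}}[\varphi]\le\varepsilon$ for all $P\in\cC_0$. The optimal Type II error is
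\begin{equation*}
\beta_n^\star(\varepsilon):=\inf_{\varphi\text{ admissible}}\ \sup_{Q\in\cC_1}\E_{Q^{\otimes n}}[1-\varphi].
\end{equation*}

\subsection{Definitions}

\begin{definition}
Let $Q$ and $P$ have densities $q$ and $p$ with respect to $\mu$. For positive $\lambda\ne1$, their Hellinger integral and R\'enyi divergence are
\begin{equation*}
H_\lambda(Q,P):=\int q^\lambda p^{1-\lambda}\,d\mu,\qquad
D_\lambda(Q\|P):=\frac{\log H_\lambda(Q,P)}{\lambda-1},
\end{equation*}
with the conventions of~\cite{veh}. The KL divergence is $D(Q\|P)$. The infima of the two divergences over $\cC_1\times\cC_0$ are $D_\lambda(\cC_1\|\cC_0)$ and $r_c:=D(\cC_1\|\cC_0)$.
\end{definition}

\begin{definition}
For $\lambda\in(0,1)$, a \emph{joint R\'enyi projection} is a maximiser $(Q^\star,P^\star)$ of $H_\lambda$ on $\cC_1\times\cC_0$. Equivalently, it is a pair attaining $D_\lambda(\cC_1\|\cC_0)$.
\end{definition}

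Weak compactness refers to the topology $\sigma(L^1(\mu),L^\infty(\mu))$, where $\mu$ is $\sigma$-finite and laws are identified with their densities. We choose finite, nonnegative versions of all densities. Likelihood ratios take values in $[0,\infty]$, with $a/0=\infty$ for $a>0$ and $0/0=1$. In integrands, $0\cdot\infty=0$. Finally, $[a]_+:=\max\{a,0\}$.

%##################################################
\section{Bounds}

\subsection{Converse bound}

We record the converse of~\cite{vse}, which is needed only for Theorem~\ref{thm:strong}.

\begin{theorem}\label{thm:converse}
For all $n\ge1$ and $\varepsilon\in(0,1)$,
\begin{equation*}
1-\beta_n^\star(\varepsilon)\le\exp\left\{-\sup_{\lambda>1}\frac{\lambda-1}{\lambda}\left[\log\frac1\varepsilon-nD_\lambda(\cC_1\|\cC_0)\right]_+\right\}.
\end{equation*}
\end{theorem}

Its proof, unchanged from~\cite{bruno1,vse}, is recalled in Appendix~\ref{app:converse}.

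\subsection{Achievability bound}\label{sec:ach}

Fix $\lambda\in(0,1)$. For a pair $z=(q,p)$ of nonnegative integrable functions and a measurable $f:\mathcal X\to[0,\infty]$, set
\begin{equation*}
H(z):=\int q^\lambda p^{1-\lambda}\,d\mu,\qquad
L_f(z):=\int\left[\lambda qf^{\lambda-1}+(1-\lambda)pf^\lambda\right]d\mu,\qquad
f_z:=\frac qp.
\end{equation*}
The functional $L_f$ is additive, positively homogeneous, and nondecreasing in $z$. Moreover,
\begin{equation}\label{eq:amgm}
H(z)\le L_f(z),\qquad\text{with equality for } f=f_z.
\end{equation}
Indeed, where $0<f<\infty$, the inequality between the integrands is AM--GM for the numbers $qf^{\lambda-1}$ and $pf^\lambda$. Where $f\in\{0,\infty\}$, either the left integrand is zero or the right one is infinite. For $f=f_z$, both numbers equal $q^\lambda p^{1-\lambda}$ at every point.

\begin{lemma}\label{lem:main}
Let $\mathcal K_0$ and $\mathcal K_1$ be nonempty, convex, weakly compact sets of nonnegative functions in $L^1(\mu)$.
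\begin{enumerate}
\item[(a)] The function $H$ is weakly upper semicontinuous and attains its maximum $H^\star$ on $\mathcal K_1\times\mathcal K_0$.
\item[(b)] Let $(q^\star,p^\star)$ be a maximiser such that each member of $\mathcal K_0\cup\mathcal K_1$ vanishes almost everywhere on $\{p^\star+q^\star=0\}$. Then $f=q^\star/p^\star$ satisfies
\begin{equation}\label{eq:moments}
\int pf^\lambda\,d\mu\le H^\star\quad\forall p\in\mathcal K_0,\qquad
\int qf^{\lambda-1}\,d\mu\le H^\star\quad\forall q\in\mathcal K_1.
\end{equation}
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:lemma} for the proof. Both parts apply~\eqref{eq:amgm} with the ratio $f_w$ of a perturbed pair $w$. In (a), we add to each density a little of the other, which makes the ratio bounded. In (b), we mix the maximiser with a competitor.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\lambda\in(0,1)$, and let $\cC_0$ and $\cC_1$ be convex and weakly compact in $L^1(\mu)$. Then there is a joint R\'enyi projection. Let $(Q^\star,P^\star)$ be any such projection with $H_\lambda(Q^\star,P^\star)>0$ and $R\ll P^\star+Q^\star$ for every $R\in\cC_0\cup\cC_1$. For $n\ge1$ and $\varepsilon\in(0,1)$, put
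\begin{equation*}
\tau:=\frac{\log(1/\varepsilon)-n(1-\lambda)D_\lambda(\cC_1\|\cC_0)}{\lambda},\qquad
B_n:=\exp\left\{-\frac{1-\lambda}{\lambda}\left[nD_\lambda(\cC_1\|\cC_0)-\log\frac1\varepsilon\right]\right\}.
\end{equation*}
The test that rejects the null when $\sum_{i=1}^n\log(q^\star/p^\star)(X_i)\ge\tau$ is admissible, and its Type II error is at most $B_n$ under every $Q\in\cC_1$. Furthermore,
\begin{equation*}
\beta_n^\star(\varepsilon)\le\min\{1-\varepsilon,\,B_n\}.
\end{equation*}
\end{theorem}

See Appendix~\ref{app:main} for the proof.

Lemma~\ref{lem:main} does not require its functions to integrate to one. We may therefore add a small positive function to both classes, after which the support condition holds automatically.

\begin{corollary}\label{cor:free}
Let $\cC_0$ and $\cC_1$ be convex and weakly compact in $L^1(\mu)$. For all $\lambda\in(0,1)$, $n\ge1$, and $\varepsilon\in(0,1)$,
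\begin{equation*}
\beta_n^\star(\varepsilon)\le\lambda(1-\lambda)^{(1-\lambda)/\lambda}B_n,
\end{equation*}
where $B_n=0$ if $D_\lambda(\cC_1\|\cC_0)=\infty$.
\end{corollary}

See Appendix~\ref{app:free} for the proof. For simple hypotheses, this constant appears in~\cite[Cor.~2]{bruno2}. Bounds without support conditions are also available by Le Cam's method~\cite{lecam,kv}. Here they come from explicit tests and need no minimax theorem.

\subsection{Phase transition under an exponential Type I constraint}\label{sec:phase}

\begin{theorem}\label{thm:phase}
Let $\cC_0$ and $\cC_1$ be convex and weakly compact in $L^1(\mu)$. As $n\to\infty$, the error $\beta_n^\star(e^{-nr})$ tends to zero if $0<r<r_c$, and to one if $r>r_c$.
\end{theorem}

See Appendix~\ref{app:phase} for the proof.

%##################################################
\section{Exact error exponents on finite alphabets}\label{sec:exponents}

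In this section $\mathcal X$ is finite, both classes are compact and convex, and all their members have full support. For $r>0$ and positive $s\ne1$, define
\begin{equation*}
G_s(P,Q):=\frac{1-s}{s}\left[D_s(Q\|P)-r\right],\qquad
V_s^{P,Q}:=\frac{Q^sP^{1-s}}{H_s(Q,P)}.
\end{equation*}
Expanding $\log V_s^{P,Q}$ gives a standard identity, also used in~\cite{vse}. For every law $V$ on $\mathcal X$,
\begin{equation}\label{eq:tilt}
D(V\|Q)+\frac{1-s}{s}\left[D(V\|P)-r\right]=G_s(P,Q)+\frac1sD\big(V\|V_s^{P,Q}\big).
\end{equation}
Below, $P$ ranges over $\cC_0$ and $Q$ over $\cC_1$.

\subsection{Exact exponent in the achievable regime}

\begin{theorem}\label{thm:direct}
For $0<r<r_c$,
\begin{equation*}
\lim_{n\to\infty}-\frac1n\log\beta_n^\star(e^{-nr})
=\max_{0<s<1}\min_{P,Q}G_s(P,Q)=\min_{P,Q}\max_{0<s<1}G_s(P,Q).
\end{equation*}
The outer maximum is attained at a unique order $\lambda$. There is a joint R\'enyi projection $(Q^\star,P^\star)$ of that order for which $\lambda$ also maximises $s\mapsto G_s(P^\star,Q^\star)$, and the common value is $G_\lambda(P^\star,Q^\star)$.
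\end{theorem}

See Appendix~\ref{app:direct} for the proof.

\subsection{Exact exponent in the converse regime}

\begin{theorem}\label{thm:strong}
For $r>r_c$,
\begin{equation*}
\lim_{n\to\infty}-\frac1n\log\left(1-\beta_n^\star(e^{-nr})\right)
=\sup_{s>1}\frac{s-1}{s}\left[r-D_s(\cC_1\|\cC_0)\right]_+
=\sup_{P,Q}\,\sup_{s>1}\,[G_s(P,Q)]_+.
\end{equation*}
\end{theorem}

See Appendix~\ref{app:strong} for the proof.

%##################################################
\section{Conclusion}

The existence of a joint R\'enyi projection and the uniform validity of its test both follow from inequality~\eqref{eq:amgm}, evaluated at the likelihood ratio of a nearby pair. The phase transition and the exact exponents then need only elementary arguments. We have not revisited the fixed level exponent, the polynomial refinement, or the least favourability criteria of~\cite{vse}. The test in Corollary~\ref{cor:free} comes from a perturbed pair, and we do not claim that the support condition can be dropped for the projected test itself.

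%##################################################
\appendices

\section{Bounds}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\begin{IEEEproof}
Let $\varphi$ be admissible, and take $\lambda>1$ and a pair with $D_\lambda(Q\|P)<\infty$, so that $Q\ll P$. H\"older's inequality and $0\le\varphi\le1$ give
\begin{equation*}
\E_{Q^{\otimes n}}[\varphi]\le H_\lambda(Q,P)^{n/\lambda}\,\varepsilon^{(\lambda-1)/\lambda}
=\exp\left\{-\frac{\lambda-1}{\lambda}\left[\log\frac1\varepsilon-nD_\lambda(Q\|P)\right]\right\}.
\end{equation*}
Combine this with $\E_{Q^{\otimes n}}[\varphi]\le1$, and take the infimum over $P$, $Q$, and $\lambda$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

\begin{IEEEproof}
(a) Given $z=(q,p)$ and $t\in(0,1)$, let $w=(q+tp,\,p+tq)$. Then $t\le f_w\le1/t$. By~\eqref{eq:amgm} and dominated convergence, with dominating function $p+q$,
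\begin{equation*}
H(z)\le L_{f_w}(z)\le L_{f_w}(w)=H(w)\longrightarrow H(z)\qquad(t\downarrow0).
\end{equation*}
Thus $H$ is the infimum of the functionals $L_f$ with $\log f$ bounded. These are weakly continuous by the definition of the weak topology. Hence $H$ is weakly upper semicontinuous and attains its maximum on the compact set $\mathcal K_1\times\mathcal K_0$.

(b) Write $z^\star=(q^\star,p^\star)$. Given $z\in\mathcal K_1\times\mathcal K_0$ and $t\in(0,1)$, let $w=(1-t)z^\star+tz$. By convexity of the sets and~\eqref{eq:amgm},
\begin{equation*}
H^\star\ge H(w)=(1-t)L_{f_w}(z^\star)+tL_{f_w}(z)\ge(1-t)H^\star+tL_{f_w}(z),
\end{equation*}
so $L_{f_w}(z)\le H^\star$. As $t\downarrow0$, we have $f_w\to f$ in $[0,\infty]$ wherever $z^\star\ne(0,0)$, and $z=(0,0)$ almost everywhere else. Fatou's lemma gives $L_f(z)\le H^\star$. Since $\int q^\star f^{\lambda-1}d\mu=\int p^\star f^\lambda d\mu=H^\star$, the choices $z=(q^\star,p)$ and $z=(q,p^\star)$ give~\eqref{eq:moments}.
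\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{IEEEproof}
Apply Lemma~\ref{lem:main} with $\mathcal K_i=\cC_i$. Part (a) gives a projection, and the condition $R\ll P^\star+Q^\star$ is the hypothesis of part (b). By~\eqref{eq:moments}, $f<\infty$ almost surely under each $P\in\cC_0$, and $f>0$ almost surely under each $Q\in\cC_1$. Hence $S_n=\sum_i\log f(X_i)$ is almost surely well defined in $[-\infty,\infty]$; set it to zero where it is undefined. The threshold satisfies $e^{\lambda\tau}=(H^\star)^n/\varepsilon$. Markov's inequality, independence, and~\eqref{eq:moments} give
\begin{align*}
P^{\otimes n}(S_n\ge\tau)&\le e^{-\lambda\tau}(H^\star)^n=\varepsilon,\\
Q^{\otimes n}(S_n<\tau)&\le e^{(1-\lambda)\tau}(H^\star)^n=(H^\star)^{n/\lambda}\varepsilon^{-(1-\lambda)/\lambda}=B_n.
\end{align*}
The bound $1-\varepsilon$ comes from the constant test $\varphi=\varepsilon$.
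\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:free}}\label{app:free}

\begin{IEEEproof}
Let $H^\star$ be the maximum of $H$ on $\cC_1\times\cC_0$. Since $\mu$ is $\sigma$-finite, there is a strictly positive probability density $\nu$. For $\delta>0$, apply Lemma~\ref{lem:main} to $\mathcal K_i=\cC_i+\delta\nu$, whose members are strictly positive. Call the maximum $H_\delta>0$. The lemma gives $f:\mathcal X\to(0,\infty)$ with $\E_P[f^\lambda]\le H_\delta$ on $\cC_0$ and $\E_Q[f^{\lambda-1}]\le H_\delta$ on $\cC_1$. The maps $x\mapsto x^\lambda$ and $x\mapsto x^{1-\lambda}$ are subadditive, and $H\le1$ on pairs of probability densities. Therefore
\begin{equation*}
H_\delta\le H^\star+\delta^\lambda+\delta^{1-\lambda}+\delta.
\end{equation*}
Put $\rho=(1-\lambda)/\lambda$ and $Y=\varepsilon H_\delta^{-n}\prod_if(X_i)^\lambda$. The test $\varphi=\min\{1,Y\}$ is admissible because $\E_{P^{\otimes n}}[Y]\le\varepsilon$. On $[0,1]$, the function $y^\rho(1-y)$ is largest at $y=1-\lambda$, so $1-\varphi\le\lambda(1-\lambda)^\rho Y^{-\rho}$. Finally, $\E_{Q^{\otimes n}}[Y^{-\rho}]\le H_\delta^{n/\lambda}\varepsilon^{-\rho}$. Thus $\beta_n^\star(\varepsilon)\le\lambda(1-\lambda)^\rho H_\delta^{n/\lambda}\varepsilon^{-\rho}$, and we let $\delta\downarrow0$.
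\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:phase}}\label{app:phase}

\begin{IEEEproof}
Let $r<r_c$. We use the compactness argument of~\cite[Lem.~II.6]{msw} and~\cite{vse}. For each pair, $D_\lambda(Q\|P)$ increases to $D(Q\|P)$ as $\lambda\uparrow1$~\cite[Thms.~3 and 5]{veh}. The sets $\{(Q,P)\in\cC_1\times\cC_0:D_\lambda(Q\|P)\le r\}$ therefore decrease to the empty set. They are weakly compact by Lemma~\ref{lem:main}(a), so one of them is empty. At that order the infimum is attained, whence $D_\lambda(\cC_1\|\cC_0)>r$. Corollary~\ref{cor:free} gives $\beta_n^\star(e^{-nr})\to0$.

Let $r>r_c$, and choose a pair and a number $c$ with $D(Q\|P)<c<r$. Every admissible test satisfies
\begin{equation*}
\E_{Q^{\otimes n}}[\varphi]\le Q^{\otimes n}\Big(\sum_i\log\frac qp(X_i)>nc\Big)+e^{nc}e^{-nr}.
\end{equation*}
The right side tends to zero by the law of large numbers.
\end{IEEEproof}

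%##################################################
\section{Exact error exponents on finite alphabets}

\subsection{Proof of Theorem~\ref{thm:direct}}\label{app:direct}

\begin{IEEEproof}
For $u\ge0$, let $E(u)$ be the minimum of $D(V\|Q)$ over all triples $(V,P,Q)$ with $D(V\|P)\le u$. The minimum exists by compactness, and $E$ is convex because KL divergence is jointly convex. Since $E(r)>0=E(r_c)$, a supporting line of $E$ at $r$ has negative slope. Write this slope as $-(1-\lambda)/\lambda$ with $\lambda\in(0,1)$. Every triple then satisfies
\begin{equation*}
D(V\|Q)\ge E\big(D(V\|P)\big)\ge E(r)-\frac{1-\lambda}{\lambda}\left[D(V\|P)-r\right].
\end{equation*}
Let $(V^\star,P^\star,Q^\star)$ attain $E(r)$. Apply~\eqref{eq:tilt} once to this triple, and once to $(V_\lambda^{P,Q},P,Q)$ at order $\lambda$. For all $s\in(0,1)$, $P$, and $Q$, we obtain
\begin{equation}\label{eq:saddle}
G_s(P^\star,Q^\star)+\frac1sD\big(V^\star\|V_s^{P^\star,Q^\star}\big)\le E(r)\le G_\lambda(P,Q).
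\end{equation}
Thus $(\lambda,P^\star,Q^\star)$ is a saddle point with value $E(r)$. The inner maximum in the theorem exists for every pair, since $G_s(P,Q)$ is continuous in $s$, is positive at $\lambda$, and tends to $-\infty$ as $s\downarrow0$ and to $0$ as $s\uparrow1$. By~\eqref{eq:saddle}, any order $s$ attaining the outer maximum has $V_s^{P^\star,Q^\star}=V^\star$. This determines $s$, because $P^\star\ne Q^\star$.

Theorem~\ref{thm:main} at order $\lambda$ gives $\beta_n^\star(e^{-nr})\le e^{-nE(r)}$. For the reverse bound we use the usual change of measure. Take $0<u<u+\delta<r$ and a triple $(V,P,Q)$ attaining $E(u)$. Let $A_n$ be the set of sequences on which
\begin{equation*}
V^{\otimes n}\le e^{n(u+\delta)}P^{\otimes n}\quad\text{and}\quad V^{\otimes n}\le e^{n(E(u)+\delta)}Q^{\otimes n}.
\end{equation*}
The law of large numbers gives $V^{\otimes n}(A_n)\to1$. Writing $1=\varphi+(1-\varphi)$ for an admissible test gives
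\begin{equation*}
V^{\otimes n}(A_n)\le e^{n(u+\delta-r)}+e^{n(E(u)+\delta)}\,\E_{Q^{\otimes n}}[1-\varphi].
\end{equation*}
Hence $\limsup_n-\frac1n\log\beta_n^\star(e^{-nr})\le E(u)+\delta$. Let $\delta\downarrow0$ and then $u\uparrow r$, noting that the convex function $E$ is continuous at $r>0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

\begin{IEEEproof}
The two suprema in the statement agree by the definition of $D_s(\cC_1\|\cC_0)$. Call their value $S$. Theorem~\ref{thm:converse} gives $1-\beta_n^\star(e^{-nr})\le e^{-nS}$, so it remains to construct tests.

First fix $Q\in\cC_1$. For $s>1$, the strictly convex function $P\mapsto H_s(Q,P)$ has a unique minimiser $P_s$ on $\cC_0$. By uniqueness and compactness, $P_s$ is continuous in $s$. Put $V_s=V_s^{P_s,Q}$ and $k(s)=D(V_s\|P_s)$, so that $k$ is continuous and bounded. The derivative of $H_s(Q,\cdot)$ at $P_s$ in the direction of any $P\in\cC_0$ is nonnegative, which says that $\E_P[V_s/P_s]\le1$. The test
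\begin{equation*}
\varphi_n=\min\big\{1,\ e^{-nr}V_s^{\otimes n}/P_s^{\otimes n}\big\}
\end{equation*}
is therefore admissible. Jensen's inequality under $V_s^{\otimes n}$ and the law of large numbers give
\begin{align*}
-\frac1n\log\E_{Q^{\otimes n}}[\varphi_n]
&\le D(V_s\|Q)+\E_{V_s^{\otimes n}}\Big[r-\frac1n\sum_i\log\frac{V_s}{P_s}(X_i)\Big]_+\\
&\longrightarrow D(V_s\|Q)+[r-k(s)]_+.
\end{align*}
By~\eqref{eq:tilt} with $V=V_s$, this limit equals
\begin{equation*}
G_s(P_s,Q)+\frac{s-1}{s}[k(s)-r]_++\frac1s[r-k(s)]_+.
\end{equation*}
The first term is at most $S$. The other two vanish if $k(s)=r$. If no such $s$ exists, $k-r$ has constant sign by the intermediate value theorem. Their sum then tends to zero, as $s\downarrow1$ if $k>r$ and as $s\to\infty$ if $k<r$. So for every $\delta>0$ there are admissible tests with power at least $e^{-n(S+\delta)}$ against $Q$ for all large $n$.

We finish with a covering argument, as in~\cite[Sec.~V~A]{msw}. The open sets $\{Q':Q'(x)>e^{-\delta}Q(x)\ \forall x\}$, indexed by $Q\in\cC_1$, cover $\cC_1$. Choose a finite subcover of size $m$ and average the corresponding tests. The average is admissible. For large $n$, its power is at least $m^{-1}e^{-n(S+2\delta)}$ against every member of $\cC_1$. Let $n\to\infty$ and then $\delta\downarrow0$.
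\end{IEEEproof}

%##################################################
\end{document}
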